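\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\osc}{\mathrm{osc}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\begin{document}

\title{\Large\bf Estimation at the i.i.d.\ minimax rate in regression with additive and multiplicative long-memory noise via Laguerre functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the estimation of $h=f^2$ in the random design model $y_i=f(t_i)\varepsilon_i+\sigma z_i$, where $h$ has Laguerre-Sobolev smoothness $s\ge 1/2$ and the Gaussian noises have long-memory parameters $\alpha_1$ and $\alpha_2$. Up to logarithms, the known bound on the quadratic risk is $N^{-(2\alpha\wedge1)2s/(2s+1)}$, where $\alpha=\alpha_1\wedge\alpha_2$. For continuous $f$ and known autocovariances of bounded variation, we construct an estimator whose risk is of order $N^{-4s/(4s+1)}$, however strong the memory of either noise. It adapts to $s$ without logarithmic loss, and its rate is minimax under both i.i.d.\ and long-memory errors. If the autocovariances are known only up to an arbitrarily small fixed relative error, the minimax rate becomes $N^{-4s/(4s+1)}+N^{-2\alpha}$.

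\medskip
{\bf AMS (2000) Subject Classification: 62G05, 62G20, 62G08}
\end{abstract}

\section{Introduction}

Suppose that we observe the pairs $(t_i,y_i)$ generated by
\begin{equation}\label{model}
y_i=f(t_i)\varepsilon_i+\sigma z_i,\qquad i=1,\dots,N.
\end{equation}
Here $\sigma>0$ is known, and the $t_i$ are i.i.d.\ with a known density $g$ on $[0,b]$. The sequences $\{\varepsilon_i\}$ and $\{z_i\}$ are stationary and Gaussian, with mean zero, unit variance and autocovariances $\gamma_1$ and $\gamma_2$. The three sequences are mutually independent. The noises are either (1) i.i.d., or (2) long-range dependent, with $\gamma_j(k)$ decaying like $k^{-\alpha_j}$. We write $\alpha=\alpha_1\wedge\alpha_2$. The function to be recovered is $h=f^2$.

Work on variance functions includes Brown and Levine~(2007), Cai and Wang~(2008) and Shen, Gao, Witten and Han~(2020). Chesneau, El Kolei, Kou and Navarro~(2020) treated model \eqref{model} by wavelets. The paper closest to ours is Benhaddou~(2020), which allows long memory in both noises and thresholds a Laguerre series. Over a Laguerre-Sobolev ball of order $s\ge1/2$, it bounds the risk by a multiple of
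\begin{equation}\label{old}
\left[\frac{\ln N}{N}\right]^{\frac{2s}{2s+1}}\ \text{for i.i.d.\ noise or }\alpha\ge\tfrac12,
\qquad
\left[\frac{\ln^2N}{N^{2\alpha}}\right]^{\frac{2s}{2s+1}}\ \text{for }\alpha<\tfrac12 .
\end{equation}

When a regression mean is estimated under random design, long memory adds a term $N^{-\alpha}$ to the risk, and no estimator avoids it (Hall and Hart~(1990), Yang~(2001)). The term disappears if the mean is wanted only up to an additive constant (Efromovich~(1999), Kulik and Raimondo~(2009), Kulik and Lorek~(2011)). See Caron Parte, Dedecker and Michel~(2026) for recent work on model selection. Kernel estimators of a conditional variance were analyzed by Guo and Koul~(2008) and Kulik and Wichelhaus~(2011, 2012). They behave as under independence for small bandwidths, while the memory dominates for large ones. We know of no earlier estimator of the variance function that escapes this effect for all $\alpha$.

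As for Laguerre series, Comte and Genon-Catalot~(2018) showed that a projection density estimator with $m$ terms can have variance of order $\sqrt m/N$ rather than $m/N$. The same phenomenon accounts for the exponent $4s/(4s+1)$ below.

Our aim is to find the minimax rates in model \eqref{model}. The main result, Theorem~\ref{th:up-lm}(ii), is that {\it long memory does not affect the rate at all}. If $f$ is continuous and the autocovariances are known and of bounded variation, an adaptive estimator has risk $O(N^{-4s/(4s+1)})$ for all $\alpha_1,\alpha_2\in(0,1]$. The function $f$ may vanish and change sign. A simpler estimator, which uses no information on the dependence, has risk $O(N^{-4s/(4s+1)}+N^{-2\alpha})$. We prove a matching lower bound for each of the two situations. Both rates improve on \eqref{old} by a power of $N$. For instance, if $s=1$ and $\alpha_1=\alpha_2=0.1$, the exponent $2/15$ in \eqref{old} becomes $4/5$ for known autocovariances and $1/5$ for unknown ones.

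\section{Estimation algorithm}

Put $\|v\|^2=\int_0^bv^2g$ and $\mu=\int_0^bfg$. Let $\varphi_k(t)=e^{-t/2}L_k(t)$, $k\ge0$, be the Laguerre functions. They form an orthonormal basis of $L^2[0,\infty)$ and satisfy $|\varphi_k|\le1$. Since the data come from $[0,b]$ only, we apply the Gram-Schmidt procedure to them in the norm $\|\cdot\|$, and call the resulting basis $\psi_0,\psi_1,\dots$.

Let $\Pi_j$ be the orthogonal projection onto the span of the $2^j$ functions $\psi_k$ with $2^j-1\le k<2^{j+1}-1$. Define $J$ by $2^J\le N^{1/3}<2^{J+1}$, and put $\Pi=\sum_{j=0}^J\Pi_j$. For responses $Z=(Z_1,\dots,Z_n)$ attached to design points $\tau_1,\dots,\tau_n$, and for a function $v$, set
$$
\cE[Z]=\sum_{k<2^{J+1}-1}\Big(\frac1n\sum_{i=1}^nZ_i\psi_k(\tau_i)\Big)\psi_k,
\qquad
\cT v=\Big[\sum_{j=0}^J\Pi_jv\;\II\Big(\|\Pi_jv\|^2>\frac{\kappa2^j}{N}\Big)\Big]_0^{M^2}.
$$
Here $\kappa$ is a constant, $M$ is a bound on $|f|$, and $[\cdot]_0^{M^2}$ denotes truncation to $[0,M^2]$. Thresholding whole dyadic blocks is a standard device; see Kerkyacharian, Picard and Tribouley~(1996). The {\it plain estimator} uses $n=N$ and $\tau_i=t_i$:
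\begin{equation}\label{plain}
\tilde h=\cT\cE[y^2-\sigma^2].
\end{equation}
Given the noises, $\cE[y^2-\sigma^2]$ has mean $\Pi\{(1+U)h+2\eta f+\zeta\}$, where
$$
U=\frac1N\sum_{i=1}^N(\varepsilon_i^2-1),\qquad
\eta=\frac\sigma N\sum_{i=1}^N\varepsilon_iz_i,\qquad
\zeta=\frac{\sigma^2}N\sum_{i=1}^N(z_i^2-1).
$$
Under long memory these three variables converge slowly. We cancel them using lagged products, which contain the same three variables.

Fix an integer $R\ge2$ and cut the sample into $n=\lfloor N/(R+1)\rfloor$ consecutive groups of $R+1$ indices. If $l=l(i)$ is the first index of group $i$, put $\tau_i=t_l$ and
\begin{gather*}
P_{i,r}=y_ly_{l+r}-\sigma^2\gamma_2(r),\qquad r\in\{0,1,R\},\\
Q_i=P_{i,1}-\big(\gamma_1(1)+\widehat U\big)\frac{P_{i,1}-P_{i,R}}{\gamma_1(1)-\gamma_1(R)},\qquad \bar Q=\frac1n\sum_{i=1}^nQ_i .
\end{gather*}
The {\it corrected estimator} is
\begin{equation}\label{corr}
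\widehat h=\cT\cE[Z],\qquad Z_i=\frac{P_{i,0}-2Q_i+\bar Q}{1+\widehat U}.
\end{equation}
The lag $R$ and the statistic $\widehat U\in[-1/2,1/2]$ are specified in Section~4. We work under the following conditions.

\medskip
\noindent{\bf Assumption A.1.} $|f|\le M$ on $[0,b]$.

\noindent{\bf Assumption A.2.} $0<g_1\le g\le g_2<\infty$ on $[0,b]$.

\noindent{\bf Assumption A.3.} Almost everywhere on $[0,b]$, $h=\sum_{k\ge0}\theta_k\varphi_k$ for some coefficients with $\sum_{k\ge0}(k\vee1)^{2s}\theta_k^2\le A$. Here $s\ge1/2$ and $A>0$.

\medskip
Assumption A.2 is in force throughout. Let $\cF^s$ be the set of measurable $f$ that satisfy A.1 and A.3. Let $\cF^s_c$ consist of those members that are continuous on $(0,b]$. Let $\cF^s_0$ consist of the nonnegative members that lie in $C_c^\infty(0,b)$ and satisfy A.3 with $\theta_k=\int_0^bh\varphi_k$. Thus $\cF^s_0\subset\cF^s_c\subset\cF^s$.

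\begin{remark}\rm
Benhaddou~(2020) takes $\theta_k=\int_0^bh\varphi_k$, so that the series vanishes beyond $b$. That class lies between $\cF_0^s$ and $\cF^s$. By A.2, our norm is equivalent to the usual one on $L^2[0,b]$. The series in A.3 is always continuous on $(0,b]$, by Lemma~\ref{lem:app}. Hence $\cF^s_c$ contains $f=\sqrt h$ for every admissible $h$. It only excludes sign changes of $f$ at points where $h>0$.
\end{remark}

The letters $c$ and $C$ denote positive constants that do not depend on $N$, $f$ or the resolution indices, and $N$ is taken large enough. An event holds {\it with overwhelming probability} (w.o.p.) if its complement has probability $O(N^{-q})$ for every $q$, uniformly in $f$. The $\sigma$-field generated by the two noises is denoted by $\cN$.

\section{Minimax rates and adaptivity: the i.i.d.\ case}

For a class $\Theta$, put $\mathcal R(\Theta)=\inf_{\check h}\sup_{f\in\Theta}\EE\|\check h-f^2\|^2$, where $\check h$ ranges over all estimators.

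\begin{theorem}\label{th:low}
If both noises are i.i.d., then $\mathcal R(\cF^s_0)\ge cN^{-4s/(4s+1)}$.
\end{theorem}

The upper bounds rest on two lemmas. The first shows that, on $[0,b]$, a space of dimension of order $m$ approximates $h$ as well as $m^2$ terms of its Laguerre series. Define the cells
$$
I_{m,j}=\big(b(j-1)^2/m^2,\ bj^2/m^2\big],\qquad j=1,\dots,m .
$$

\begin{lemma}\label{lem:app}
Let $f\in\cF^s$ and $d=\lceil2s\rceil+1$.

(a) $\|\Pi_jh\|^2\le C2^{-4sj}$ for all $j\ge0$.

(b) The function $h$ has a version that is continuous on $(0,b]$. For this version and every $m\ge1$, there are polynomials $\pi_1,\dots,\pi_m$ of degree less than $d$ such that
$$\sum_{j=1}^m|I_{m,j}|\sup_{I_{m,j}}|h-\pi_j|^2\le Cm^{-4s}.$$
\end{lemma}

Call an array $(\tau_i,Z_i)_{i\le n}$ {\it $C_0$-regular} if $n\ge N/C_0$ and the following two conditions hold. First, given $\cN$, the pairs are independent and each $\tau_i$ has density $g$. Second, $|Z_i|\le\Lambda_i$ for some $\cN$-measurable $\Lambda_i$ with $n^{-1}\sum_i\Lambda_i^4\le C_0^2$ w.o.p. For such an array put
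$$
\Phi[Z](t)=\frac1n\sum_{i=1}^n\EE[Z_i\mid\cN,\tau_i=t],\qquad \nu[Z]=\cE[Z]-\Pi\Phi[Z].
$$

\begin{lemma}\label{lem:thr}
Let $f\in\cF^s$ and let $Z^1,\dots,Z^4$ be $C_0$-regular. Suppose that
$$v=\Pi(h+w)+\sum_{q=1}^4a_q\nu[Z^q],$$
where $w$ is any random function and the $a_q$ are any random variables with $|a_q|\le C_0$ w.o.p. If $\kappa\ge200C_0^4$, then
$$\EE\|\cT v-h\|^2\le CN^{-\frac{4s}{4s+1}}+C\,\EE(\|w\|^2\wedge1).$$
\end{lemma}

\begin{theorem}\label{th:up}
Let both noises be i.i.d., and let $\kappa\ge\kappa_0(M,\sigma)$. Then, for all $s\ge1/2$ and $A>0$, the estimator \eqref{plain} satisfies
$$\sup_{f\in\cF^s}\EE\|\tilde h-h\|^2\le CN^{-\frac{4s}{4s+1}}.$$
\end{theorem}

\begin{remark}\rm
This rate is faster than the lower bound $N^{-2s/(2s+1)}$ stated in Theorem~1 of Benhaddou~(2020), so that bound cannot hold. Its proof uses sums $\rho\sum_l\pm\varphi_l$, which are not supported in $[0,b]$, and separates them in $L^2[0,\infty)$ rather than on $[0,b]$. The same applies to Theorem~3 of that paper.
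\end{remark}

\section{Minimax rates and adaptivity: the long-memory case}

Let $\Sigma_1$ and $\Sigma_2$ be the covariance matrices of $(\varepsilon_i)_{i\le N}$ and $(z_i)_{i\le N}$, and let $\alpha_1,\alpha_2\in(0,1]$.

\medskip
\noindent{\bf Assumption A.4.} $|\gamma_j(k)|\le c_2k^{-\alpha_j}$ for $k\ge1$ and $j=1,2$.

\noindent{\bf Assumption A.5.} $\gamma_1(k)\ge c_1k^{-\alpha_1}$ for $k\ge1$, where $c_1>0$, and $\sum_{k\in\mathbb Z}|\gamma_j(k+1)-\gamma_j(k)|\le V<\infty$ for $j=1,2$.

\medskip
The last condition holds whenever $\gamma_j$ is eventually monotone. Fractional Gaussian noise and fractionally integrated white noise with long memory satisfy both assumptions. Besides $\gamma_j(k)\asymp k^{-\alpha_j}$, Benhaddou~(2020) assumes that $\lambda_{\min}(\Sigma_j)\ge cN^{1-\alpha_j}$. We do not use this condition, which cannot hold for $\alpha_j<1$ because $\tr\,\Sigma_j=N$.

To describe imperfect knowledge of the dependence, take $\alpha_1,\alpha_2<1$ and let $\gamma_j^*$ be the autocovariance of standard fractional Gaussian noise with Hurst index $1-\alpha_j/2$. For $0<\epsilon<1$, let $\mathcal G_\epsilon$ be the set of pairs of autocovariances that are nonincreasing on $k\ge0$ and satisfy $\gamma_j(0)=1$ and $|\gamma_j(k)-\gamma_j^*(k)|\le\epsilon\gamma^*_j(k)$ for all $k$. Its members satisfy A.4 and A.5 with common constants.

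\begin{theorem}\label{th:low-lm}
(i) For any fixed $\gamma_1,\gamma_2$ such that $\inf_N\lambda_{\min}(\Sigma_2)>0$,
$$\mathcal R(\cF_0^s)\ge cN^{-\frac{4s}{4s+1}}.$$
(ii) For every $\epsilon\in(0,1)$,
$$\inf_{\check h}\ \sup_{(\gamma_1,\gamma_2)\in\mathcal G_\epsilon}\ \sup_{f\in\cF^s_c}\EE\|\check h-h\|^2\ge c\Big(N^{-\frac{4s}{4s+1}}+N^{-2\alpha}\Big).$$
\end{theorem}

The condition in (i) holds when $\{z_i\}$ has a spectral density bounded away from zero, as it does in the two examples above.

The next lemma says that sample covariances at different lags share their slowly converging part. For ordinary sample autocovariances, this was observed by Hosking~(1996). It also underlies the filtered quadratic variations of Istas and Lang~(1997).

\begin{lemma}\label{lem:noise}
Assume A.5. Let $u,v\in\{\varepsilon,z\}$, $1\le\ell\le N$ and $n=\lfloor N/\ell\rfloor$. For $1\le a,a'\le\ell$, put
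$$
\Gamma_{a,a'}=\frac1n\sum_{i=0}^{n-1}\big(u_{i\ell+a}v_{i\ell+a'}-\EE u_{a}v_{a'}\big),\qquad
S=\frac1N\sum_{l=1}^N(u_lv_l-\EE u_lv_l).
$$
Then $\EE(\Gamma_{a,a'}-S)^2\le C\ell/N$.
\end{lemma}

It will follow that the responses in \eqref{corr} estimate $h+(U-\widehat U)(f-\mu)^2/(1+\widehat U)$. It therefore remains to recover the single number $U$, with an accuracy that increases with $\|(f-\mu)^2\|$.

Choose $R\ge2$ such that $c_2(R-1)^{-\alpha_1}\le c_12^{-\alpha_1-1}$. For $m\in\{1,2,4,\dots,2^J\}$ and $r\in\{1,R\}$, put
$$
\rho_{m,r}=\frac1{m^2}\sum_{a,a'=1}^m\gamma_1(rm+a-a'),\qquad
\Delta_m=\rho_{m,1}-\rho_{m,R},\qquad
\delta_m=\frac{\ln^7N}{\sqrt{Nm}} .
$$
Since $\rho_{m,1}\ge c_1(2m)^{-\alpha_1}$ and $\rho_{m,R}\le c_2((R-1)m)^{-\alpha_1}$, we have
\begin{equation}\label{gap}
\Delta_m\ge\rho_{m,1}/2\ge cm^{-\alpha_1}.
\end{equation}
In particular, $\gamma_1(1)-\gamma_1(R)=\Delta_1>0$.

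Cut the sample into $n_m=\lfloor N/((R+1)m)\rfloor$ consecutive groups of $(R+1)m$ indices, and cut group $i$ into consecutive segments $G_{i,0},\dots,G_{i,R}$ of length $m$. For a cell $I=I_{m,j}$ with design probability $p=\int_Ig$, define
$$
\xi_{i,r}=\sum_{l\in G_{i,r}}\big(\II(t_l\in I)-p\big)y_l,\qquad
T_r=\frac1{n_mm^2p}\sum_{i=1}^{n_m}\xi_{i,0}\,\xi_{i,r},
$$
$$
X_{m,j}=\frac{T_1-T_R}{\Delta_m},\qquad
Y_{m,j}=T_1-\rho_{m,1}X_{m,j},\qquad
W_{m,j}=\frac1p\Big(\int_I(f-\mu)g\Big)^2 .
$$
The statistics $X_{m,j}$ and $Y_{m,j}$ estimate $W_{m,j}$ and $UW_{m,j}$. In the spirit of Goldenshluger and Nemirovski~(1997), we intersect the resulting confidence intervals:
$$
\mathcal C=\big\{u\in[-\tfrac12,\tfrac12]:\ |Y_{m,j}-uX_{m,j}|\le6\delta_m\ \text{ for all }m,j\big\}.
$$
Let $\widehat U$ be the point of the closed interval $\mathcal C$ that is nearest to zero, and let $\widehat U=0$ if $\mathcal C$ is empty.

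\begin{lemma}\label{lem:dev}
Assume A.1, A.4 and A.5. Then, w.o.p.,
$$|\widehat U-U|\le|U|\le CN^{-\alpha_1/2}\ln^2N
\qquad\text{and}\qquad
W_{m,j}|\widehat U-U|\le12\delta_m\ \text{ for all }m,j.$$
\end{lemma}

The last lemma shows that some $W_{m,j}$ is large whenever an error in $\widehat U$ would be costly. Smoothness is assumed only of $f^2$, and $f$ need not inherit it.

\begin{lemma}\label{lem:str}
For every $f\in\cF^s_c$ and every power of two $m$,
$$\|(f-\mu)^2\|\le Cm^{-2s}+Cm\sqrt{\ln(2m)}\,\max_{j\le m}W_{m,j}.$$
\end{lemma}

\begin{theorem}\label{th:up-lm}
Let $s\ge1/2$, $A>0$ and $\alpha_1,\alpha_2\in(0,1]$.

(i) Assume A.4 and let $\kappa\ge\kappa_0(M,\sigma)$. The plain estimator \eqref{plain} satisfies, uniformly over the autocovariances allowed by A.4,
$$\sup_{f\in\cF^s}\EE\|\tilde h-h\|^2\le C\Big(N^{-\frac{4s}{4s+1}}+N^{-2\alpha}\Big).$$

(ii) Assume A.4 and A.5 and let $\kappa\ge\kappa_0(M,\sigma,R,\Delta_1)$. The corrected estimator \eqref{corr} satisfies
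\begin{equation}\label{main}
\sup_{f\in\cF_c^s}\EE\|\widehat h-h\|^2\le CN^{-\frac{4s}{4s+1}}.
\end{equation}
Over the larger class $\cF^s$, its risk is at most $C(N^{-4s/(4s+1)}+N^{-2\alpha_1})$.
\end{theorem}

\begin{remark}\rm
Neither estimator uses $s$ or $A$. By Theorem~\ref{th:low-lm}, $\widehat h$ is rate-optimal over $\cF_c^s$ for known autocovariances with $\lambda_{\min}(\Sigma_2)$ bounded below, and $\tilde h$ is rate-optimal over $\cF^s_c\times\mathcal G_\epsilon$. The two rates differ exactly when $\alpha<2s/(4s+1)$. In that range, knowing $\alpha_1$ and $\alpha_2$ is not enough to achieve \eqref{main}.
\end{remark}

\begin{remark}\rm
Part (i) is the counterpart, for the risk, of the bandwidth dichotomy of Kulik and Wichelhaus. It improves \eqref{old} with no added assumption and without using $\alpha_1$ or $\alpha_2$. Theorem~4 of Benhaddou~(2020) is printed with $N^{2\alpha_1}\vee N^{2\alpha_2}$ in the denominator. In \eqref{old} we followed the truncation level and the discussion in that paper, which use the smaller parameter. The bound \eqref{main} is faster under either reading.
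\end{remark}

\begin{remark}\rm
Once the autocovariances are known, the memory of the additive noise drops out even for discontinuous $f$. For such $f$ we do not claim that the remaining term $N^{-2\alpha_1}$ is optimal. We have not tried to optimize the constants or the power of the logarithm in $\delta_m$.
\end{remark}

\section{Proofs}

We use the following standard results.

\begin{itemize}
\item[(F1)] If $H$ is a polynomial of degree at most $k$ in jointly Gaussian variables, then $\Pr(|H|>x\sqrt{\EE H^2})\le\exp(-c_kx^{2/k})$ for $x\ge2$ (Janson~(1997), Theorem~6.7). Hence $|H|\le\sqrt{\EE H^2}\,\ln^kN$ w.o.p.
\item[(F2)] (Bernstein.) A sum of independent centered variables, each bounded by $B$, with total variance $v$, exceeds $\sqrt{2vx}+2Bx/3$ in modulus with probability at most $2e^{-x}$.
\item[(F3)] (Markov.) A polynomial $\pi$ of degree less than $d$ satisfies $\sup_I|\pi'|\le2d^2|I|^{-1}\sup_I|\pi|$ on any bounded interval $I$.
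\item[(F4)] Let $K+1$ hypotheses have targets at mutual distance at least $\delta$. The minimax quadratic risk is at least $c\delta^2$ if $K\ge2$ and all Kullback divergences are at most $(\ln K)/16$. The same holds if $K=1$ and one of the two divergences is bounded by a constant (Tsybakov~(2009), Theorems~2.5 and~2.2).
\end{itemize}

\noindent{\bf Proof of Theorem~\ref{th:low} and Theorem~\ref{th:low-lm}(i).}
The first statement is a special case of the second. The operator $\mathcal Lv=-(tv')'+tv/4$ satisfies $\mathcal L\varphi_k=(k+\frac12)\varphi_k$. Let $v$ be smooth on $[0,\infty)$ and vanish beyond $2b$, and let $v_k$ be its Laguerre coefficients. Integration by parts shows that $\mathcal L^qv$ has coefficients $(k+\frac12)^qv_k$. Take $q=\lceil s\rceil$. Splitting the sum at $k=m^2$ gives, for every $m\ge1$,
\begin{equation}\label{sob}
\sum_k(k\vee1)^{2s}v_k^2\le m^{4s}\int v^2+m^{4s-4q}\int(\mathcal L^qv)^2
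\le C\max_{0\le i\le2q}m^{4s-2i}\|v^{(i)}\|_\infty^2 .
\end{equation}
Fix a nonnegative $\chi\in C_c^\infty(0,b)$ equal to one on $[b/3,2b/3]$, and a nonnegative, nonzero $\phi\in C_c^\infty(0,1)$. For $\omega\in\{0,1\}^m$ put
$$
u_\omega(t)=m^{-2s}\sum_{j=1}^m\omega_j\,\phi(3mt/b-m-j+1),\qquad f_\omega=a(\chi+u_\omega).
$$
The summands have disjoint supports in $(b/3,2b/3)$, so $f_\omega^2=a^2\chi^2+a^2(2u_\omega+u_\omega^2)$. Apply \eqref{sob} to the second term, and to the first with $1$ in place of $m$. This shows that $f_\omega\in\cF_0^s$ for a small constant $a>0$ that does not depend on $m$.

For $m\ge8$, the Varshamov-Gilbert lemma (Tsybakov~(2009), Lemma~2.9) provides $K+1$ vectors $\omega$, with $K\ge2^{m/8}$, at mutual Hamming distance at least $m/8$. Since $|f_\omega^2-f_{\omega'}^2|\ge2a^2|u_\omega-u_{\omega'}|$, they satisfy $\|f_\omega^2-f_{\omega'}^2\|^2\ge cm^{-4s}$.

Revealing $\{\varepsilon_i\}$ can only increase the Kullback divergence. Given $\{t_i\}$ and $\{\varepsilon_i\}$, the data are Gaussian with mean $(f(t_i)\varepsilon_i)_i$ and covariance $\sigma^2\Sigma_2$. Each divergence is therefore at most
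$$\frac{N\|f_\omega-f_{\omega'}\|^2}{2\sigma^2\lambda_{\min}(\Sigma_2)}\le CNm^{-4s}.$$
Take $m=\lceil C'N^{1/(4s+1)}\rceil$ with $C'$ large, and apply (F4). $\Box$

\medskip
\noindent{\bf Proof of Theorem~\ref{th:low-lm}(ii).}
Recall that $\gamma_j^*$ is decreasing and of exact order $k^{-\alpha_j}$. Also $\gamma_j^*(k)=(2\pi)^{-1}\int_{-\pi}^\pi e^{ik\lambda}S_j(\lambda)d\lambda$, with $S_j(\lambda)\ge c|\lambda|^{\alpha_j-1}$. Part (i) thus gives the first term.

For the second term, let $\beta(k)=(1-|k|/N)_+$ and $\Xi=(\beta(i-l))_{i,l\le N}$. If $x^e$ is the indicator sequence of $\{e,\dots,e+N-1\}$, then $\beta(i-l)=N^{-1}\sum_{e\in\mathbb Z}x_i^ex_l^e$. In particular, $\beta$ is an autocovariance. Let $\Sigma^*$ be the $N\times N$ covariance matrix of fractional Gaussian noise with parameter $\alpha$. For $u\in\mathbb R^N$, Parseval's identity and the Cauchy-Schwarz inequality give
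$$
\Big(\sum_{i=1}^Nu_ix_i^e\Big)^2\le C\,u^T\Sigma^*u\int_0^\pi(N^2\wedge\lambda^{-2})\lambda^{1-\alpha}d\lambda\le CN^{\alpha}\,u^T\Sigma^*u .
$$
So the restriction $x$ of $x^e$ to $\{1,\dots,N\}$ satisfies $x^T(\Sigma^*)^{-1}x\le CN^\alpha$. Fewer than $2N$ of these restrictions are nonzero, whence $\tr((\Sigma^*)^{-1}\Xi)\le CN^\alpha$.

By \eqref{sob}, applied to a smooth function equal to one on $[0,b]$, there is $a>0$ such that every constant $f$ with $f^2\le a$ belongs to $\cF_c^s$. Put $\delta=c_0N^{-\alpha}$ and consider the following values of $(h,\gamma_1,\gamma_2)$, with $f=\sqrt h$:
$$
\begin{array}{lll}
&\text{hypothesis }0&\text{hypothesis }1\\[2pt]
\alpha_1\le\alpha_2:&\big(a(1-\delta),\ \gamma_1^*,\ \gamma_2^*\big)&\big(a,\ (1-\delta)\gamma_1^*+\delta\beta,\ \gamma_2^*\big)\\[2pt]
\alpha_2<\alpha_1:&\big(0,\ \gamma_1^*,\ (1-\delta)\gamma_2^*+\delta\gamma_1^*\big)&\big(\sigma^2\delta,\ \gamma_1^*,\ (1-\delta)\gamma_2^*+\delta\beta\big).
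\end{array}
$$
We have $\delta\beta(k)\le c_0k^{-\alpha}$ for $k\ge1$, and $\gamma_1^*\le C\gamma_2^*$ in the second row. So all these pairs of autocovariances lie in $\mathcal G_\epsilon$ if $c_0$ is small.

In each row, $y$ is a centered Gaussian vector independent of the design. Its two covariance matrices satisfy $\Omega_1=\Omega_0+a'\delta\Xi$ and $\Omega_0\succeq a'(1-\delta)\Sigma^*$, where $a'=a$ in the first row and $a'=\sigma^2$ in the second. The divergence of hypothesis 1 from hypothesis 0 is
$$
\tfrac12\tr(\Omega_0^{-1}\Omega_1-I)-\tfrac12\ln\det(\Omega_0^{-1}\Omega_1)\le\frac{\delta}{2(1-\delta)}\tr\big((\Sigma^*)^{-1}\Xi\big)\le C .
$$
The targets differ by $a'\delta$, so (F4) gives the bound $cN^{-2\alpha}$. $\Box$

\medskip
\noindent{\bf Proof of Lemma~\ref{lem:app}.}
Write $h=h^\flat+h^\sharp$, where $h^\flat=e^{-t/2}q$ and $q=\sum_{k<m^2}\theta_kL_k$. The $i$-th derivatives of the $L_k$ are orthogonal for the weight $t^ie^{-t}$ on $[0,\infty)$, with squared norms $k(k-1)\cdots(k-i+1)$. By A.3, $\int_0^bt^i|q^{(i)}|^2\le Cm^{2d-4s}$ for $0\le i\le d$. With Leibniz's rule, this gives the first bound below. The other two follow from the same orthogonality with $i=0,1$, because $2s\ge1$:
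\begin{equation}\label{der}
\int_0^bt^d|(h^\flat)^{(d)}|^2\le Cm^{2d-4s},\qquad
\int_0^b|h^\sharp|^2\le Cm^{-4s},\qquad
\int_0^bt\,|(h^\sharp)'|^2\le Cm^{2-4s}.
\end{equation}
In particular, $h$ has a locally absolutely continuous version on $(0,b]$.

(a) The $d$-th derivatives of the orthonormal Legendre polynomials on $[0,b]$ are orthogonal for the weight $t^d(b-t)^d$. Their squared norms are $(k+d)!/(k-d)!\ge ck^{2d}$ for $k\ge d$. So, for $m\ge d$, the squared $L^2[0,b]$-distance from $q$ to the polynomials of degree less than $m$ is at most $Cm^{-2d}\int_0^bt^d|q^{(d)}|^2\le Cm^{-4s}$. These polynomials, multiplied by $e^{-t/2}$, form the span of $\psi_0,\dots,\psi_{m-1}$. By \eqref{der}, $h$ lies within $Cm^{-2s}$ of that span. Take $m=2^j-1$. For the finitely many $j$ with $2^j\le d$, use $\|h\|\le M^2$.

(b) Let $I=I_{m,j}$ have right endpoint $x_j$, and let $\pi_j$ be the Taylor polynomial of $h^\flat$ at $x_j$ of degree $d-1$. For $t\in I$,
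$$|h^\flat(t)-\pi_j(t)|\le\int_t^{x_j}(x-t)^{d-1}|(h^\flat)^{(d)}(x)|dx .$$
In this integral $(x-t)/x\le|I|/x_j$, so $(x-t)^{2d-2}x^{-d}\le|I|^{d-2}(|I|/x_j)^d$. By the Cauchy-Schwarz inequality,
$$
|I|\sup_I|h^\flat-\pi_j|^2\le\Big(\frac{|I|^2}{x_j}\Big)^d\int_Ix^d|(h^\flat)^{(d)}|^2\le\Big(\frac{4b}{m^2}\Big)^d\int_Ix^d|(h^\flat)^{(d)}|^2 .
$$
If $j\ge2$, then $|I|^2\le9bt/m^2$ for all $t\in I$. Therefore
$$
|I|\sup_I|h^\sharp|^2\le2\int_I|h^\sharp|^2+2|I|^2\int_I|(h^\sharp)'|^2\le2\int_I|h^\sharp|^2+\frac{18b}{m^2}\int_It\,|(h^\sharp)'|^2 .
$$
By \eqref{der}, both bounds sum over $j$ to $O(m^{-4s})$. It remains to treat the first cell, whose length is $b/m^2$. If $s>1/2$, then $\sup|h^\sharp|^2\le(\sum_{k\ge m^2}|\theta_k|)^2\le Cm^{2-4s}$, which suffices. If $s=1/2$, replace $\pi_1$ by zero and use $h\le M^2$. $\Box$

\medskip
\noindent{\bf Proof of Lemma~\ref{lem:thr}.}
First consider one regular array $Z$ and one block $j\le J$. Condition on $\cN$, on the event $n^{-1}\sum_i\Lambda_i^4\le C_0^2$. The coefficient vector of $\Pi_j\nu[Z]$ is a sum $\sum_ix_i$ of independent centered vectors in $\mathbb R^{2^j}$. By orthonormality of the $\psi_k$, its covariance matrix satisfies $\Omega\preceq n^{-2}\sum_i\Lambda_i^2\,I\preceq(C_0^2/N)I$. Thus $D=\|\Pi_j\nu[Z]\|^2$ has conditional mean at most $D_0=C_0^22^j/N$.

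Expansion in Legendre polynomials shows that $\sup_{[0,b]}\pi^2\le(m^2/b)\int_0^b\pi^2$ for polynomials of degree less than $m$. With A.2, this gives $\sum_{k<m}\psi_k^2\le Cm^2$ on $[0,b]$. Hence $\EE[|x_i|^4\mid\cN]\le Cn^{-4}\Lambda_i^4\,4^j2^j$. The two sums in $D=\sum_i|x_i|^2+\sum_{i\ne l}x_i^Tx_l$ are uncorrelated, so
$$
\Var(D\mid\cN)\le\sum_i\EE[|x_i|^4\mid\cN]+2\tr\,\Omega^2\le C\frac{8^j}{N^3}+C\frac{2^j}{N^2}\le C\frac{2^j}{N^2}.
$$
If $D>2D_0$, then $D\le2(D-\EE[D\mid\cN])^2/D_0$. Consequently
\begin{equation}\label{tail}
\EE[D\,\II(D>2D_0)\mid\cN]\le C/N .
\end{equation}

Now put $\lambda_j^2=\kappa2^j/N$ and $e=\Pi_j(v-h)$. If $\|e\|\le\lambda_j/2$, the block can be kept only when $\|\Pi_jh\|\ge\lambda_j/2$, and removed only when $\|\Pi_jh\|\le3\lambda_j/2$. If $\|e\|>\lambda_j/2$, the error on the block is at most $\|e\|+\lambda_j\le3\|e\|$. So the squared error on block $j$, before truncation, is at most
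$$9\big(\|\Pi_jh\|^2\wedge\lambda_j^2\big)+9\|e\|^2\,\II(\|e\|>\lambda_j/2).$$
Write $e=\sum_{q=0}^4e_q$, with $e_0=\Pi_jw$ and $e_q=a_q\Pi_j\nu[Z^q]$ for $q\ge1$. Then
$$\|e\|^2\II(\|e\|>\lambda_j/2)\le25\sum_{q=0}^4\|e_q\|^2\II(\|e_q\|>\lambda_j/10).$$
For $q\ge1$ and $|a_q|\le C_0$, the event $\|e_q\|>\lambda_j/10$ implies $\|\Pi_j\nu[Z^q]\|^2>2D_0$, by the choice of $\kappa$. So \eqref{tail} applies to these terms.

Truncation does not increase the loss, and bounds it by $M^4$. We use the latter bound on the exceptional events and on $\{\|w\|>1\}$. Summing over the blocks and using Lemma~\ref{lem:app}(a), we get
$$
\EE\|\cT v-h\|^2\le C\sum_{j\le J}\Big(2^{-4sj}\wedge\frac{2^j}N\Big)+C2^{-4sJ}+C\frac{\ln N}N+C\,\EE(\|w\|^2\wedge1).
$$
Since $4s+1\ge3$, the first three terms are $O(N^{-4s/(4s+1)})$. $\Box$

\medskip
\noindent{\bf Proof of Theorem~\ref{th:up} and Theorem~\ref{th:up-lm}(i).}
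I.i.d.\ noises satisfy A.4 with $\alpha_1=\alpha_2=1$, so it is enough to prove the second statement. The covariance of $\varepsilon_i^8$ and $\varepsilon_l^8$ is a polynomial in $\gamma_1(i-l)$ with no constant term, and likewise for $z$. By A.4, $N^{-1}\sum_i(\varepsilon_i^8+z_i^8)$ has variance $O(N^{-\alpha/2})$. Its mean is $210$, so (F1) gives
\begin{equation}\label{eight}
\frac1N\sum_{i=1}^N(\varepsilon_i^8+z_i^8)\le211\quad\text{w.o.p.}
\end{equation}
Since $|y_i^2-\sigma^2|\le C(1+\varepsilon_i^2+z_i^2)$, the array $(t_i,y_i^2-\sigma^2)$ is $C_0$-regular with $C_0=C_0(M,\sigma)$. Apply Lemma~\ref{lem:thr} with this array alone and $w=Uh+2\eta f+\zeta$. By Isserlis' formula and A.4,
$$
\EE\|w\|^2\le\frac C{N^2}\sum_{i,l=1}^N\big(\gamma_1^2(i-l)+\gamma_2^2(i-l)\big)\le C\Big(N^{-2\alpha}+\frac{\ln N}N\Big).\qquad\Box
$$

\medskip
\noindent{\bf Proof of Lemma~\ref{lem:noise}.}
For centered, jointly Gaussian $A_i,B_i$, Isserlis' formula gives
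$$
\Var\Big(\sum_iA_iB_i\Big)=\sum_{i,l}\big(\EE A_iA_l\,\EE B_iB_l+\EE A_iB_l\,\EE B_iA_l\big)\le2\sum_{i,l}\EE A_iA_l\,\EE B_iB_l .
$$
The last step is the Cauchy-Schwarz inequality for the tensors $\sum_iA_i\otimes B_i$ and $\sum_iB_i\otimes A_i$.

Take $A_i=u_{i\ell+a}-u_{i\ell+e}$ and $B_i=v_{i\ell+a'}$, where $1\le e\le\ell$. Let $\gamma$ be the autocovariance of $u$, and put $k=i-l$ and $x=|a-e|<\ell$. Then
$$\EE A_iA_l=2\gamma(k\ell)-\gamma(k\ell+x)-\gamma(k\ell-x).$$
The intervals $[k\ell,k\ell+x]$, $k\in\mathbb Z$, are disjoint, as are the intervals $[k\ell-x,k\ell]$. Hence $\sum_l|\EE A_iA_l|\le2V$. As $|\EE B_iB_l|\le1$, we obtain $\EE(\Gamma_{a,a'}-\Gamma_{e,a'})^2\le4V/n$.

The second index is treated in the same way, so $\EE(\Gamma_{a,a'}-\Gamma_{e,e})^2\le16V/n$ for every $e$. Finally, $\ell^{-1}\sum_e\Gamma_{e,e}$ is the average of the first $n\ell$ summands of $S$. It differs from $S$ by $O(\ell/N)$ in root mean square. $\Box$

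\medskip
\noindent{\bf Proof of Lemma~\ref{lem:dev}.}
Fix $m$ and $j$, and write $W,X,Y$ for $W_{m,j},X_{m,j},Y_{m,j}$. By A.1 and A.2,
$$cm^{-2}\le p\le C/m,\qquad W\le4M^2p\le C/m .$$
Also $n_m\asymp N/m$ and $m^3\le N$. We first show that, for $r\in\{1,R\}$,
\begin{equation}\label{T}
|T_r-W(\rho_{m,r}+U)|\le\delta_m\quad\text{w.o.p.}
\end{equation}

The weight $\II(t_l\in I)-p$ has mean zero, so the additive noise does not enter the conditional mean of $\xi_{i,r}$:
$$\EE[\xi_{i,r}\mid\cN]=\Big(\int_I(f-\mu)g\Big)\sum_{l\in G_{i,r}}\varepsilon_l .$$
Different segments are independent given $\cN$. In the notation of Lemma~\ref{lem:noise}, with $u=v=\varepsilon$ and $\ell=(R+1)m$, it follows that
$$\EE[T_r\mid\cN]=W\Big(\rho_{m,r}+\frac1{m^2}\sum_{a,a'=1}^m\Gamma_{a,rm+a'}\Big).$$
By that lemma and (F1), w.o.p.
\begin{equation}\label{Tmean}
\big|\EE[T_r\mid\cN]-W(\rho_{m,r}+U)\big|\le CW\sqrt{m/N}\,\ln^2N\le C\ln^2N/\sqrt{Nm}.
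\end{equation}

Next condition on $\cN$, on the event $\max_{l\le N}(|\varepsilon_l|\vee|z_l|)\le\ln N$, which holds w.o.p. Let $H_{i,r}$ be the number of $l\in G_{i,r}$ with $t_l\in I$. It is binomial with mean $mp\le C$, and $|\xi_{i,r}|\le C(H_{i,r}+mp)\ln N$. Since $\EE(H_{i,r}+mp)^2\le Cmp$,
$$\EE[\xi_{i,0}^2\xi_{i,r}^2\mid\cN]\le C(mp)^2\ln^4N .$$
Moreover $\Pr(H_{i,r}>\ln N)\le(C/\ln N)^{\ln N}$, which decays faster than any power of $N$.

Multiply $\xi_{i,0}\xi_{i,r}$ by $\II(H_{i,0}\vee H_{i,r}\le\ln N)$. With overwhelming probability this changes none of the products. By the Cauchy-Schwarz inequality, it changes their conditional means by $O(N^{-q})$ for every $q$. The truncated products are conditionally independent and bounded by $C\ln^4N$. So (F2) with $x=\ln^2N$ gives, w.o.p.,
$$
\big|T_r-\EE[T_r\mid\cN]\big|\le C\,\frac{\sqrt{n_m}\,mp\ln^3N+\ln^6N}{n_mm^2p}
\le C\ln^6N\Big(\frac1{\sqrt{Nm}}+\frac mN\Big)\le\frac{C\ln^6N}{\sqrt{Nm}} .
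$$
Together with \eqref{Tmean}, this proves \eqref{T}. The bounds are uniform over the $O(N^{1/3})$ triples $(m,j,r)$, so w.o.p.\ \eqref{T} holds for all of them at once.

By A.4, $\EE U^2=2N^{-2}\sum_{i,l}\gamma_1^2(i-l)\le CN^{-\alpha_1}$. By (F1), $|U|\le CN^{-\alpha_1/2}\ln^2N$ w.o.p. On the other hand, \eqref{gap} gives $\Delta_m\ge cN^{-\alpha_1/3}$. Thus w.o.p.\ $|U|\le\frac12(\Delta_m\wedge1)$ for all $m$.

On the intersection of these events, \eqref{T} and \eqref{gap} yield
$$
|X-W|\le\frac{2\delta_m}{\Delta_m},\qquad |Y-UW|\le\delta_m+\rho_{m,1}|X-W|\le5\delta_m,\qquad |U||X-W|\le\delta_m .
$$
Hence $|Y-UX|\le6\delta_m$ for all $m$ and $j$, that is, $U\in\mathcal C$. Since $\mathcal C$ is an interval, $\widehat U$ lies between $0$ and $U$. Therefore $|\widehat U-U|\le|U|$, and
$$
W|\widehat U-U|\le|\widehat U||W-X|+|\widehat UX-Y|+|Y-UW|\le12\delta_m .\qquad\Box
$$

\medskip
\noindent{\bf Proof of Lemma~\ref{lem:str}.}
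Let $d$ be as in Lemma~\ref{lem:app}, and fix a power of two $K\ge1600d^2$. For $m<K$ the claim follows from A.1. Otherwise put $m'=m/K$ and $W_*=\max_jW_{m,j}$. Each cell $I=I_{m',j}$ is the union of $K$ cells of level $m$, whose lengths lie between $|I|/K^2$ and $2|I|/K$.

Let $\pi_j$ be the polynomial given by Lemma~\ref{lem:app}(b) at level $m'$, and put
$$e_j=\sup_I|h-\pi_j|,\qquad B_j=\sup_I|f-\mu| .$$
Suppose that $B_j^2>400e_j$. On $I$ we then have
$$|\pi_j-\mu^2|\le B_j(B_j+2|\mu|)+e_j\le2B_j(B_j+|\mu|).$$
By (F3), the oscillation of $h$ on any cell $I'\subset I$ of level $m$ satisfies
$$
\osc_{I'}h\le2e_j+\frac{8d^2}KB_j(B_j+|\mu|)\le\frac{B_j(B_j+|\mu|)}{100}.
$$
We claim that $\osc_{I'}f\le0.4B_j$. There are two cases.

If $|\mu|>2B_j$, then $|f(t)+f(t')|\ge2|\mu|-2B_j\ge|\mu|$ for $t,t'\in I$. Hence $\osc_{I'}f\le|\mu|^{-1}\osc_{I'}h\le0.015B_j$.

If $|\mu|\le2B_j$, then $\osc_{I'}|f|\le(\osc_{I'}h)^{1/2}\le0.2B_j$. By continuity, $f$ either keeps its sign on $I'$ or vanishes somewhere on it. In both events $\osc_{I'}f\le2\,\osc_{I'}|f|$, which proves the claim.

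Choose $I'$ to contain a point where $|f-\mu|\ge0.9B_j$. On this cell $f-\mu$ has constant sign and modulus at least $B_j/2$. So $W_*\ge\frac14B_j^2\int_{I'}g\ge c|I|B_j^2$.

We have shown that, for each $j$, either $B_j^2\le400e_j$ or $|I_{m',j}|B_j^2\le CW_*$. By Lemma~\ref{lem:app}(b) and the identity $|I_{m',j}|=b(2j-1)/m'^2$,
\begin{align*}
\|(f-\mu)^2\|^2\le g_2\sum_{j=1}^{m'}|I_{m',j}|B_j^4
&\le C\sum_{j=1}^{m'}|I_{m',j}|e_j^2+C\sum_{j=1}^{m'}\frac{W_*^2}{|I_{m',j}|}\\
&\le Cm^{-4s}+CW_*^2m^2\ln(2m).\qquad\Box
\end{align*}

\medskip
\noindent{\bf Proof of Theorem~\ref{th:up-lm}(ii).}
Consider the arrays $P_r=(P_{i,r})_{i\le n}$, $r\in\{0,1,R\}$, and the constant array $\mathbf 1$. Their $i$-th entries are bounded by $\Lambda_i=C(1+\sum_l(\varepsilon_l^2+z_l^2))$, where the sum runs over group $i$. The groups are disjoint, so by \eqref{eight} all four arrays are regular.

The response $Z$ in \eqref{corr} is a linear combination of these four arrays. The coefficients of the $P_r$ are bounded because $|\widehat U|\le1/2$. The coefficient of $\mathbf 1$ is at most $2|\bar Q|\le Cn^{-1}\sum_i\Lambda_i$ in modulus, and so it is bounded w.o.p. Lemma~\ref{lem:thr} thus applies to $v=\cE[Z]$, with $C_0=C_0(M,\sigma,R,\Delta_1)$. In it, $h+w$ is the same linear combination of $\Phi[P_0]$, $\Phi[P_1]$, $\Phi[P_R]$ and $\Phi[\mathbf 1]=1$. We now compute $w$.

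Write $v_1\simeq v_2$ if $\EE\sup_t|v_1-v_2|^2\le C/N$. This relation is preserved by linear combinations with bounded random coefficients. For $r\ge1$,
$$\EE[y_ly_{l+r}\mid\cN,t_l=t]=\big(f(t)\varepsilon_l+\sigma z_l\big)\big(\mu\varepsilon_{l+r}+\sigma z_{l+r}\big).$$
So Lemma~\ref{lem:noise}, with $\ell=R+1$, gives
\begin{align*}
\Phi[P_0]&\simeq(1+U)h+2\eta f+\zeta,\\
\Phi[P_r]&\simeq(\gamma_1(r)+U)\mu f+\eta(f+\mu)+\zeta,\qquad r\in\{1,R\}.
\end{align*}
Hence $(\Phi[P_1]-\Phi[P_R])/\Delta_1\simeq\mu f$. The combination that corresponds to $Q$ is
$$
\Psi=\Phi[P_1]-(\gamma_1(1)+\widehat U)\frac{\Phi[P_1]-\Phi[P_R]}{\Delta_1}\simeq(U-\widehat U)\mu f+\eta(f+\mu)+\zeta .
$$
Given $\cN$, the average $n^{-1}\sum_iP_{i,r}$ has mean $\int\Phi[P_r]g$ and variance at most $n^{-2}\sum_i\Lambda_i^2$. Therefore
$$\bar Q\simeq\int_0^b\Psi g\simeq(U-\widehat U)\mu^2+2\eta\mu+\zeta .$$
In $\Phi[P_0]-2\Psi+\bar Q$, the terms in $\eta$ and $\zeta$ cancel. What remains is $(1+\widehat U)h+(U-\widehat U)(f-\mu)^2$. Thus
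$$w\simeq\frac{U-\widehat U}{1+\widehat U}\,(f-\mu)^2,$$
and Lemma~\ref{lem:thr} yields
\begin{equation}\label{last}
\EE\|\widehat h-h\|^2\le CN^{-\frac{4s}{4s+1}}+C\,\EE\Big[\big((\widehat U-U)^2\|(f-\mu)^2\|^2\big)\wedge1\Big].
\end{equation}
For any $f\in\cF^s$, Lemma~\ref{lem:dev} bounds the last term by $C\,\EE U^2+C/N\le C(N^{-2\alpha_1}+N^{-1}\ln N)$. This proves the assertion for $\cF^s$.

Now let $f\in\cF_c^s$, and let $m$ be the largest power of two not exceeding $N^{(1-\alpha_1)/(4s+1)}$. Then $m\le2^J$. By Lemmas~\ref{lem:str} and~\ref{lem:dev}, w.o.p.,
\begin{align*}
(\widehat U-U)^2\|(f-\mu)^2\|^2&\le CU^2m^{-4s}+Cm^2\ln(2m)\,\delta_m^2\\
&\le C\ln^{15}N\Big(N^{-\alpha_1}m^{-4s}+\frac mN\Big)\le CN^{-\frac{4s+\alpha_1}{4s+1}}\ln^{15}N .
\end{align*}
Since $\alpha_1>0$, this is $o(N^{-4s/(4s+1)})$, and \eqref{main} follows from \eqref{last}. $\Box$

\end{document}
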